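# Empirical processes of long-memory sequences with singular innovations

Claude

*Autonomous unpublished manuscript*

We study long-memory linear processes with completely monotone coefficients whose mixing measure dominates a multiple of Lebesgue measure near the origin. Fractionally integrated noise is an example. If the model is known and the innovations take finitely many values, then with probability tending to one the empirical distribution function determines the whole sample in its time order. For innovations of exact dimension $D$, the entropy of the binned series given its histogram with bin width $n^{-\alpha}$, $\alpha\ge1$, is $\{(1-\alpha(1-D))_++o(1)\}n\log n$. For finitely valued innovations there is a Donsker class over which the remainder of the Ho–Hsing expansion is at least $n^{3/4}$, up to logarithms, however many terms are taken. A matching upper bound holds for all countable bounded Donsker classes under a Fourier condition. We verify that condition for almost every member of a finite-dimensional family of perturbations of the coefficients.

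*Keywords:* Donsker class; entropy; linear process; long-range dependence; order statistics; reduction principle.

## 1. Introduction

Let $X_t=\sum_{j\ge0}a_j\varepsilon_{t-j}$, where the innovations $\varepsilon_i$ are independent and identically distributed (i.i.d.) with mean zero and finite positive variance. The process has long memory if $a_j=j^{-\beta}\ell(j)$, with $1/2<\beta<1$ and $\ell$ slowly varying. Much of the inference for this model rests on the behaviour of $S_n(K)=\sum_{t=1}^nK(X_t)$, uniformly over a class of functions $K$. Ho and Hsing (1996, 1997) expanded such sums in multilinear forms of the innovations, extending the Gaussian reduction principle of Dehling and Taqqu (1989). Wu (2003) bounded the remainder uniformly over piecewise differentiable functions. For indicators of half-lines he showed that, after enough terms, it is asymptotically Gaussian on the scale $\sqrt n$ familiar from independent data.

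For discontinuous $K$, these results need some smoothness of the innovation law. Wu assumes that a finite section of the moving average has a smooth density, and Giraitis and Surgailis (1999) assume polynomial decay of the characteristic function. Coin tossing is excluded. Since the infinite sum has a smooth density anyway, one might regard such assumptions as technical. One would then expect the empirical measure, apart from the terms of the expansion, always to resemble that of an independent sample.

We show that this expectation is false, and we measure the failure, for the completely monotone coefficients described in (1) below. With finitely valued innovations, sorting the sample loses nothing: the time order can be reconstructed exactly. For exact-dimensional innovations we find the resolution at which the time order emerges. We also find the cost for empirical process theory. Over general function classes, $n$ observations with finitely valued innovations may be worth only about $\sqrt n$ independent ones. Under a Fourier condition that holds generically, the remainder of a sufficiently long expansion is never worse than this, up to logarithms.

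Discrete innovations are known to destroy mixing (Andrews 1984). In the Bernoulli autoregression, however, each observation is a function of the next, so the time order is plainly visible. In our models all finite-dimensional distributions have bounded smooth densities. Nobel (1995) showed that uniform laws of large numbers need not pass from independent to ergodic sequences, although they do for Vapnik–Chervonenkis classes (Adams and Nobel 2010). In the opposite direction to ours, de Bernardini *et al.* (2018) and Han and Niles-Weed (2024) showed that certain unordered samples are close to i.i.d. ones. Unnikrishnan *et al.* (2018) recovered an unknown ordering of linear measurements when the measurement matrix is random. The filter in our recovery theorems is fixed.

Section 2 states the results, and Section 3 applies them to $M$-estimation. The proofs are in Section 4.

## 2. Main results

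We assume throughout that $a_j=j^{-\beta}\ell(j)$ for $j\ge1$, with $1/2<\beta<1$, and that

$$a_j=g(j),\qquad g(x)=\int_{(0,\infty)}e^{-sx}\mu(ds),\qquad \mu(ds)\ge c\,ds\ \text{ on }(0,s_0),\tag{1}$$

for a finite measure $\mu$ and some $c,s_0>0$. Examples are $a_j=(j+1)^{-\beta}$ and the fractional filter $(1-z)^{\beta-1}$, for which

$$a_j=\pi^{-1}\sin(\pi\beta)\int_0^1y^{j-\beta}(1-y)^{\beta-1}dy.$$

Let $F$ be the law of $X_0$. It has a density $f$ with bounded derivatives of all orders (Lemma 3). We call the innovations *finitely valued* if their support $\mathcal A$ is finite. Let $X_{(1)}\le\dots\le X_{(n)}$ be the order statistics.

**Theorem 1.** *If the innovations are finitely valued, there are Borel maps $\Psi_n:\mathbb R^n\to\mathbb R^n$, depending only on the model, such that*

$$P\{\Psi_n(X_{(1)},\dots,X_{(n)})=(X_1,\dots,X_n)\}\to1.$$

Now suppose that the values are known only to precision $h$. Put $B_t=\lfloor X_t/h\rfloor$ and $\mathbf B=(B_1,\dots,B_n)$. Let $\mathbf N=(\#\{t\le n:B_t=i\})_{i\in\mathbb Z}$ be the histogram, and write $H$ for Shannon entropy.

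**Theorem 2.** *Let the innovations be finitely valued.*

(i) *If $h=n^{-\alpha}$ with $\alpha>1$, one can compute from $\mathbf N$ a list of at most $\exp(C\log^3n)$ sequences which contains $(\varepsilon_1,\dots,\varepsilon_n)$ with probability tending to one.*

(ii) *There is $C_0$ such that, if $C_0/n\le h\le1$, every list of at most $\exp\{nH(\varepsilon_0)/2\}$ sequences computed from $\mathbf N$ contains $(\varepsilon_1,\dots,\varepsilon_n)$ with probability tending to zero.*

The innovation law $\nu$ has *exact dimension* $D$ if $\log\nu[y-h,y+h]/\log h\to D$ as $h\downarrow0$, for $\nu$-almost every $y$. Discrete laws have $D=0$, absolutely continuous laws have $D=1$, and Cantor-type laws give the intermediate values.

**Theorem 3.** *Let the innovations have exact dimension $D$, and let $h=n^{-\alpha}$ with $\alpha\ge1$. Then*

$$\frac{H(\mathbf B\mid\mathbf N)}{n\log n}\to\{1-\alpha(1-D)\}_+.\tag{2}$$

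*If $\alpha(1-D)>1$, there are also sets $\mathcal H_n$ with $P(\mathbf N\in\mathcal H_n)\to1$ such that the histogram of an i.i.d. sample belongs to $\mathcal H_n$ with probability tending to zero, uniformly over all densities bounded by a given constant.*

Thus the critical bin width is $n^{-1/(1-D)}$. With a density, as in the classical theory, it is never reached.

We turn to function classes. To avoid questions of measurability, every class $\mathcal K$ below is countable and consists of Borel functions with $|K|\le1$. As in Ho and Hsing (1997) and Wu (2003), put $K_\infty(x)=EK(X_0+x)$, $U_{t,0}=1$ and

$$U_{t,j}=\sum_{0\le i_1<\dots<i_j}\prod_{l=1}^ja_{i_l}\varepsilon_{t-i_l},\qquad S_n(K;p)=\sum_{t=1}^n\Big[K(X_t)-\sum_{j=0}^pK_\infty^{(j)}(0)U_{t,j}\Big].$$

For i.i.d. $X_i'$ with law $F$, define

$$R_k(\mathcal K)=E\sup_{K\in\mathcal K}\Big|\sum_{i=1}^k\{K(X_i')-EK(X_i')\}\Big|.$$

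An $F$-Donsker class has $R_k=O(\sqrt k)$ (van der Vaart and Wellner 1996, Lemma 2.3.11). Let $\varphi$ be the characteristic function of $\varepsilon_0$. Our upper bound uses the condition

$$\int_{\mathbb R}(1+|\lambda|)^{p+1}\prod_{0\le j\le\kappa\log(2+|\lambda|)}|\varphi(a_j\lambda)|\,d\lambda<\infty\quad\text{for some }\kappa>0.\tag{3}$$

This is a Fourier analogue of Wu's smoothness assumption, in which the length of the finite section may grow logarithmically with the frequency.

**Theorem 4.** *Let the innovations be finitely valued.*

(i) *For each $\gamma\in[1/2,1)$ there is a class with $R_k(\mathcal K)=O(k^\gamma)$, which is $F$-Donsker if $\gamma=1/2$, such that for every $p\ge0$,*

$$P\Big\{\sup_{K\in\mathcal K}|S_n(K;p)|\ge n^{(1+\gamma)/2}/\log^3n\Big\}\to1.$$

(ii) *If $(p+1)(2\beta-1)>1$ and (3) holds, there is $C$ such that, for every class $\mathcal K$ and all $n\ge3$,*

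$$E\sup_{K\in\mathcal K}|S_n(K;p)|\le C(\log n)^{p+2}\big\{\sqrt n\,R_{\lceil\sqrt n\rceil}(\mathcal K)+n^{3/4}\big\}.\tag{4}$$

The exponents in (i) and (ii) agree. The next result shows that (3) is generic. The perturbations in it preserve our standing assumptions when all $\theta_i\ge0$.

**Proposition 1.** *For finitely valued innovations and any $p$, there are $q$ and $y_1,\dots,y_q\in(0,1)$ with the following property. For every sequence $(a_j)$, the coefficients $a_j+\sum_{i\le q}\theta_iy_i^j$ satisfy (3) for Lebesgue-almost every $\theta\in\mathbb R^q$.*

When $j(2\beta-1)<1$, the $j$th term of the expansion has order $\sigma_{n,j}=n^{1-j(\beta-1/2)}\ell^j(n)$.

**Corollary 1.** *Under the assumptions of Theorem 4(ii), let $j\ge1$ and $j(2\beta-1)<1$. The reduction principle*

$$\sup_{K\in\mathcal K}|S_n(K;j)|=o_P(\sigma_{n,j})$$

*holds for every $F$-Donsker class if $j(2\beta-1)<1/2$. It fails for some $F$-Donsker class if $j(2\beta-1)>1/2$, and this failure does not require (3).*

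In particular, the boundary for the first-order principle is $\beta=3/4$. For Wu's classes and smooth innovations, that principle holds throughout $1/2<\beta<1$.

**Remark 1.** Theorem 1 fails badly if $\varepsilon_0$ has a bounded density. The differential entropy of $(X_1,\dots,X_n)$ is then at least $-Cn$, while that of the order statistics is at most $Cn-\log n!$. So the ranks, given the order statistics, have entropy at least $\log n!-2Cn$.

**Remark 2.** We have not verified (3) for any individual filter with finitely valued innovations, such as the unperturbed fractional one. Theorems 1–3 and 4(i) do not use it. We make no claim that $\Psi_n$ can be computed efficiently, or that the histogram is close in total variation to an i.i.d. one when $\alpha(1-D)<1$.

## 3. *M*-estimators

Regard $\mathcal K$ as a class of loss functions. Let $\hat K_n\in\mathcal K$ be any estimator with $S_n(\hat K_n)\le\inf_{\mathcal K}S_n(K)+1$. Its excess risk is

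$$\mathcal E_n=\int\hat K_n\,dF-\inf_{K\in\mathcal K}\int K\,dF.$$

For independent data and a Donsker class, $\mathcal E_n=O_P(n^{-1/2})$. Under long memory, the reduction principle suggests the bound $n^{1/2-\beta}\ell(n)$, which is the rate of the sample mean. This can be too optimistic.

**Theorem 5.** *Let the innovations be finitely valued and $\beta>3/4$. There is an $F$-Donsker class for which every such estimator satisfies $P(\mathcal E_n\ge n^{-1/4}/\log^3n)\to1$. If (3) holds with $p=1$, then $E\mathcal E_n=O(n^{-1/4}\log^3n)$ for every $F$-Donsker class.*

## 4. Proofs

Constants $C,c>0$ depend on the model and on parameters held fixed, and $n$ is large. We write "w.h.p." for "with probability tending to one". The $L^2$ norm is $\|\cdot\|$, and $|\xi|=\sum_t|\xi_t|$ for a vector $\xi$. Put $a_j=0$ for $j<0$, and

$$\mathcal F_t=\sigma(\varepsilon_i:i\le t),\qquad \underline X_{s,t}=\sum_{i\le t}a_{s-i}\varepsilon_i,\qquad A(z)=\sum_ja_jz^j.$$

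Fix $\delta>0$ such that $|\varphi|<1$ on $(0,2\delta]$. We often use Markov's inequality: a polynomial $P$ of degree $d$ satisfies $\max_I|P'|\le2d^2|I|^{-1}\max_I|P|$ on an interval $I$.

Let $\nabla u(x)=u(x)-u(x+1)$. Then $\nabla^rg(x)=\int e^{-sx}(1-e^{-s})^r\mu(ds)\ge0$. Maximizing part of the integrand gives, for $x>0$ and integers $r,J\ge1$,

$$\frac{|g^{(r)}(x)|}{r!}\le\Big(\frac2x\Big)^rg(x/2),\qquad \nabla^rg(x)\le\Big(\frac rx\Big)^rg(x/2),\qquad\nabla^{n-1}g(x+J)\le\Big(\frac Jn\Big)^Jg(x).\tag{5}$$

Note also that $\sum_jg(j/2)^2<\infty$.

The first lemma says that the past affects the sample through few parameters. It is a form of the low numerical rank of positive Hankel matrices; see Beckermann and Townsend (2017).

**Lemma 1.** *For $L\ge\log n$ there is a set $\mathcal V\subset\mathbb R^n$ with at most $\exp(CL^2\log n)$ elements such that w.h.p. some $v\in\mathcal V$ satisfies $\max_{t\le n}|\underline X_{t,0}-v_t|\le e^{-L}$.*

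*Proof.* Cover $[1,n]$ by $O(\log n)$ intervals $[x,5x/4]$ with $x\ge1$. On each, expand $\underline X_{t,0}=\sum_{j\ge0}g(t+j)\varepsilon_{-j}$ in powers of $4(t-x)/x\in[0,1]$, up to degree $d=\lceil4L\rceil$. By (5), the $r$th coefficient has norm at most $C2^{-r}$, and the remainder has norm at most $C2^{-d}$. By Chebyshev's inequality, w.h.p. all coefficients are bounded by $n$ and all $n$ remainders by $e^{-L}/2$. Round the coefficients to multiples of $e^{-L}/(2d+2)$. There are $O(L\log n)$ coefficients, each with at most $e^{CL}$ values. □

The next three lemmas show that the past nevertheless smooths.

**Lemma 2.** *Fix an integer $r\ge0$ and put $C_r=36+11r$. Let $N$ be a sufficiently large real number and $1\le k\le N$ an integer. Let $\xi$ be supported on the integers in $[0,N-1]$, with $|\xi|=N^{C_rk}$ and*

$$\max_{0\le j\le k}\Big|\sum_tt^j\xi_t\Big|\ge N^{-k}|\xi|.\tag{6}$$

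*Put $u(x)=\sum_t\xi_tg(x+t)$. Then there is $x_0\ge N^8$ such that $\delta/2\le|\nabla^ru|\le\delta$ on $[x_0,x_0+N^5]$. Condition (6) holds whenever $\xi$ has at most $k$ non-zero entries.*

*Proof.* For the last assertion, let $\xi_{t_0}$ be an entry of largest modulus. Let $Q(t)=\prod(t-t')$, the product being over the other points $t'$ of the support. Then $|\sum_t\xi_tQ(t)|\ge|\xi|/N$, and the absolute coefficients of $Q$ sum to at most $N^{k-1}$. This gives (6).

Now put $v=\nabla^ru$, $P(y)=\sum_t\xi_ty^t$ and $I=[1-N^{-8},1]$. We have $\sum_tt^j\xi_t=(y\,d/dy)^jP(1)$. So (6) and Markov's inequality give $\max_I|P|\ge|\xi|N^{-12k}$. By Markov's inequality again, $|P|$ exceeds half this maximum on a subinterval of length $2N^{-11}$. On at least half of that subinterval, $1-y\ge N^{-11}$. Hence, by (1),

$$\sum_t\xi_tv(N^8+t)=\int e^{-sN^8}P(e^{-s})^2(1-e^{-s})^r\mu(ds)\ge c|\xi|^2N^{-24k-11r-11}\ge cN|\xi|.$$

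Thus $|v|>\delta$ somewhere in $[N^8,\infty)$. As $v(\infty)=0$, there is a largest $x_0$ with $|v(x_0)|=\delta$, and $x_0\ge N^8$.

The function $v$ is analytic and bounded by $a_0|\xi|$ in the right half-plane. Take its Taylor polynomial at $3x_0/2$ of degree $d=\lceil\log_2(a_0|\xi|/\delta)\rceil\le CN\log N$. This polynomial is within $\delta$ of $v$ on the disc of radius $3x_0/4$, so it is bounded by $2\delta$ on $[x_0,2x_0]$. Markov's inequality for the polynomial and Cauchy's estimate for the error give $|v'|\le8d^2\delta/x_0$ on that interval. Since $8d^2N^5/x_0\le1/2$, the lemma follows. □

**Lemma 3.** *For each $k$ there are $C,c,\eta>0$ such that, for every $\xi\in\mathbb R^{\mathbb Z}$ with at most $k$ non-zero entries and every $i_0$,*

$$\prod_{i\ne i_0}\Big|\varphi\Big(\sum_t\xi_ta_{t-i}\Big)\Big|\le C\exp(-c|\xi|^\eta).\tag{7}$$

*Hence, for distinct times, $(X_{t_1},\dots,X_{t_k})$ has a smooth density, and it and each of its derivatives are bounded uniformly in the times. The same holds for the vector of differences $X_s-X_t$ along the edges of a forest with at most $k$ vertices. Both statements remain true conditionally on any one innovation.*

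*Proof.* We may assume that $|\xi|$ is large. Define $\eta_0=1$, $r_i=\lceil2/\eta_i\rceil$ and $\eta_{i+1}=1/(2kC_{r_i})<\eta_i$. For some $i<k$, no gap between consecutive support points lies in $(|\xi|^{\eta_{i+1}},|\xi|^{\eta_i}]$. Put $r=r_i$ and $G=|\xi|^{\eta_i}$, and cut the support at the gaps exceeding $G$.

The restriction $\xi'$ of $\xi$ to one of the resulting groups has $|\xi'|\ge|\xi|/k$. Shift time so that this group begins at $0$. Its diameter is at most $k|\xi|^{\eta_{i+1}}$, so Lemma 2 applies to $\xi'$ with $N=|\xi'|^{2\eta_{i+1}}$. By (5), $x_0\le C|\xi|^{1/r}\le C\sqrt G$, and therefore $x_0+N^5+r<G$.

For integers $0\le x\le G$, the coefficient of $\varepsilon_{-x}$ in $\sum\xi_tX_t$ is $u(x)+\tilde u(x)$. Here $u$ comes from $\xi'$, and $\tilde u$ from the later groups. By (5), $|\nabla^r\tilde u|\le C|\xi|G^{-r}\le C/|\xi|$. So $\delta/4\le|\nabla^r(u+\tilde u)|\le2\delta$ on $[x_0,x_0+N^5]$.

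The function $\psi(\lambda)=(1-|\varphi(\lambda)|^2)^{1/2}=\sqrt2\|\sin\{\lambda(\varepsilon_0-\varepsilon_1)/2\}\|$ is even and subadditive. Consequently, on that interval,

$$c\le\psi\{\nabla^r(u+\tilde u)(x)\}\le2^r\max_{0\le j\le r}\psi\{(u+\tilde u)(x+j)\}.$$

At least $cN^5$ factors in (7) are therefore bounded away from one, which proves (7).

The remaining statements follow by Fourier inversion. For a forest, write $\sum_e\lambda_e(X_{s_e}-X_{t_e})=\sum\xi_tX_t$. Then $|\lambda_e|\le|\xi|$, because $\pm\lambda_e$ is the sum of $\xi$ over one side of the edge $e$. □

Fix an integer $b\ge2$ so large that, with $M=n^b$, the *remote past* $W_t=\underline X_{t,-M}$ satisfies $\|W_t\|\le n^{-4}$ for $t\ge-n$. It is independent of $\mathcal G=\sigma(\varepsilon_i:i>-M)$. Let $Z_t$ be i.i.d., independent of the innovations, with density proportional to $x^{-4}\sin^4(x/4)$. Their characteristic function vanishes outside $[-1,1]$.

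**Lemma 4.** *Let $1\le k\le n$.*

(i) *Let $\xi$ be supported on $[-n,2n]$, with $|\xi|\ge1$. Suppose that $\max_{0\le j\le k}|\sum_t(t+n)^j\xi_t|\ge M^{-k}|\xi|$, as is the case if $\xi$ has at most $k$ non-zero entries. Then $\sum\xi_tW_t$ has a density bounded by $M^{36k}$.*

(ii) *Let $T\subset\{1,\dots,n\}$ have at most $k$ elements, and let $\tau=M^{-38k}$. The total variation distance between $(W_t)_{t\in T}$ and $(W_t+\tau Z_t)_{t\in T}$ is at most $C/n$.*

*Proof.* Suppose that $\xi$ satisfies the moment condition in (i) and $|\xi|=N^{36k}$ with $N\ge M$. Apply Lemma 2 with $r=0$ and time origin $-n$. The innovations $\varepsilon_{-n-x}$ with $x\ge N^8$ belong to the remote past, so

$$\Big|E\exp\Big(i\sum_t\xi_tW_t\Big)\Big|\le\exp(-cN^5).\tag{8}$$

Apply this to the multiples $\lambda\xi$ and integrate over $\lambda$. The range $|\lambda\xi|>M^{36k}$ contributes at most one, and (i) follows.

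For (ii), let $\rho$ be the density of $(W_t)_{t\in T}$ and put $\Omega=M^{36k}$. By (8),

$$\int_{|\xi|>\Omega}|\hat\rho(\xi)|\,d\xi\le\sum_{N\ge M}\{2(N+1)^{36k}\}^ke^{-cN^5}\le e^{-M}.$$

Fix a Schwartz function $\chi$ with $0\le\hat\chi\le1$ and $\hat\chi=1$ on $[-1,1]$. Let $\rho_1$ be the convolution of $\rho$ with $\prod_{t\in T}\Omega\chi(\Omega x_t)$. Then $\sup|\rho-\rho_1|\le e^{-M}$, and each first partial derivative of $\rho_1$ has $L^1$ norm at most $C^k\Omega$. Comparing the two densities on $[-1,1]^T$ bounds the distance by

$$P\Big(\max_{t\in T}|W_t|>1\Big)+2^{k+1}e^{-M}+k\tau C^k\Omega\,E|Z_0|\le C/n.\qquad\square$$

The following is an instance of the irreversibility of non-Gaussian linear processes; compare Weiss (1975).

**Lemma 5.** *For finitely valued innovations, $(X_t)$ and $(X_{-t})$ have different laws.*

*Proof.* Since $A$ belongs to the Hardy space $H^2$, it is non-zero almost everywhere on the unit circle. So $\varepsilon_0$ is an $L^2$ limit of finite combinations $\sum c_jX_{-j}$. The reversed combinations $\sum c_jX_j$ converge to a linear form $\sum\gamma_j\varepsilon_{-j}$ with transfer function $A/\bar A$. In particular, $\sum\gamma_j^2=1$.

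Under reversibility this form would have the law of $\varepsilon_0$. Comparing the diameters of the supports gives $\sum|\gamma_j|=1$, so only one $\gamma_j$ is non-zero. Then $a_j=\pm a_{l-j}$ for some $l$ and all $j$, which is false for large $j$. □

The next comparison uses a Poisson embedding, in the spirit of the soft local times of Popov and Teixeira (2015).

**Lemma 6.** *Let $\zeta_1,\dots,\zeta_k$ be random measures adapted to a filtration $(\mathcal G_l)$, each either zero or a unit point mass. Suppose that $\nu_l=E(\zeta_l\mid\mathcal G_{l-1})\le\Lambda F$ for an integer $\Lambda$. Then*

$$E\sup_{K\in\mathcal K}\Big|\sum_l\int K\,d(\zeta_l-\nu_l)\Big|\le4\{R_{\Lambda k}(\mathcal K)+\sqrt{\Lambda k}\}.$$

*Proof.* Given $\mathcal G_k$, draw the following objects independently for each $l$:

- a Poisson variable $n_l$ with mean one;
- copies $\zeta_{l,2},\zeta_{l,3},\dots$ from the conditional law of $\zeta_l$ given $\mathcal G_{l-1}$;
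- a Poisson process $\Pi_l'$ with intensity $\Lambda F-\nu_l$.

Put $\zeta_{l,1}=\zeta_l$ and $\Pi_l=\Pi_l'+\sum_{i\le n_l}\zeta_{l,i}$. Given $\mathcal G_{l-1}$ and the auxiliary objects with smaller index, $\Pi_l$ is a Poisson process with intensity $\Lambda F$. Hence $\Pi=\sum\Pi_l$ is Poisson with intensity $\Lambda kF$. Moreover,

$$E(\Pi-\Lambda kF\mid\mathcal G_k)=(1-e^{-1})\sum_l(\zeta_l-\nu_l).$$

Since $R_j$ is non-decreasing and subadditive, conditioning on the number of points gives $E\sup_K|\int K\,d(\Pi-\Lambda kF)|\le2R_{\Lambda k}+\sqrt{\Lambda k}$. Now use Jensen's inequality. □

The last lemma is a variant, for smooth functions, of the variance bounds of Ho and Hsing (1997) and Wu (2003).

**Lemma 7.** *Let the innovations be bounded and $(p+1)(2\beta-1)>1$. Let $|\phi^{(j)}|\le1$ for $j\le p+1$, and put $Y_t=\underline X_{t,t-m}$, where $m\ge1$. Then*

$$\Big\|\sum_{t=1}^n\Big[\phi(Y_t)-\sum_{j=0}^pE\{\phi^{(j)}(Y_0)\}U_{t,j}\Big]\Big\|\le C\sqrt{nm}.$$

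*Proof.* The variables $U_{t,j}-E(U_{t,j}\mid\mathcal F_{t-m})$ are orthogonal at lags of at least $m$. We may therefore replace $U_{t,j}$ by its conditional expectation, at a cost of $C\sqrt{nm}$.

Put $c_j=a_j\mathbf 1(j\ge m)$. Let $E_i$ denote integration over $\varepsilon_i$, and let $\Delta_I=\prod_{i\in I}(\mathrm{Id}-E_i)$. Writing an iterated difference as an integral of a derivative gives $|\Delta_I\phi(Y_t)|\le C\prod_{i\in I}c_{t-i}$ for $|I|\le p+1$. In the Hoeffding decomposition of $\sum_t\phi(Y_t)$, the part of order exceeding $p$ thus has squared norm at most

$$\sum_{|I|=p+1}\Big\|\Delta_I\sum_t\phi(Y_t)\Big\|^2\le C\sum_{s,t\le n}\Big(\sum_ia_{s-i}a_{t-i}\Big)^{p+1}\le Cn.$$

Here we used $\sum_ja_ja_{j+k}=O\{k^{1-2\beta}\ell^2(k)\}$.

For $1\le|I|=j\le p$, the same integral representation and the Lipschitz continuity of $\phi^{(j)}$ show that the component of $\phi(Y_t)$ indexed by $I$ is

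$$E\{\phi^{(j)}(Y_0)\}\prod_{i\in I}c_{t-i}\varepsilon_i+O\Big(\prod_{i\in I}c_{t-i}\sum_{i\in I}c_{t-i}\Big).$$

The leading terms sum to the subtracted expansion. The errors are orthogonal for different $I$. Their total squared norm is at most $C\sum_{s,t\le n}\sum_ia_{s-i}^2a_{t-i}^2\le Cn$. □

*Proof of Theorem 1.* We first use the leading digits of the observations to form a short list of candidates. The remote past affects only the later digits, and serves as an independent check on this list. A similar use of a random check after list decoding appears in Guruswami (2003).

A *candidate* is a pair $(\pi,e)$, where $\pi$ is a permutation of $\{1,\dots,n\}$ and $e\in\mathcal A^n$. The true candidate is $(\mathrm{id},\varepsilon)$. Every condition imposed below concerns only $e$ and the sequence of values $(X_{\pi(t)})$. So it can be checked, for each arrangement of the order statistics, without knowing the time order.

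*Step 1: a short list.* Put $h=n^{-3}$, and take $\mathcal V$ from Lemma 1 with $e^{-L}=h$. Call $(\pi,e)$ *admissible* if the following holds for some $v\in\mathcal V$. For every $t$, the quantity

$$\Big|X_s-v_t-\sum_{i=1}^{t-1}a_{t-i}e_i-a_0y\Big|,\qquad 1\le s\le n,\ y\in\mathcal A,\tag{9}$$

is at most $h$ at $(s,y)=(\pi(t),e_t)$, and exceeds $3h$ at all other pairs.

By Lemma 3, with probability at least $1-Cn^2h$, no difference $X_s-X_t$ with $s\ne t$ lies within $4h$ of $a_0(\mathcal A-\mathcal A)$. So the true candidate is admissible w.h.p.

Now replace $X_s$ in (9) by the $\mathcal G$-measurable variable $X_s-W_s$. For each $v$, select successively the unique pair for which (9) is at most $2h$, and discard $v$ if there is no unique pair. The candidates obtained in this way form a $\mathcal G$-measurable list $\mathcal L$ of size at most $\exp(C\log^3n)$. W.h.p. $\max_{1\le t\le n}|W_t|\le h$, and then every admissible candidate belongs to $\mathcal L$.

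*Step 2: two tests.* Put

$$r=\lfloor n^{1/8}\rfloor,\quad m=\lfloor n^{1/4}\rfloor,\quad J=\lfloor n^{1/2}\rfloor,\quad \tau_1=n(r/m)^r,\quad\tau_2=n(J/n)^J.$$

Let $V_t=X_{\pi(t)}-\sum_{i=1}^ta_{t-i}e_i$ be the residuals of a candidate. The tests are as follows.

(a) $|\nabla^rV_s|\le\tau_1$ for all $m\le s\le n-r$.

(b) $\nabla^{n-1}V_1$ is within $\tau_2$ of $\sum_{j=1}^Jy_j\nabla^{n-1}g(j)$ for some $y\in\mathcal A^J$.

The true residuals are $\underline X_{t,0}$. By (5) and Chebyshev's inequality, they pass both tests w.h.p.

*Step 3: the effect of (a).* Condition on $\mathcal G$ and fix a candidate in $\mathcal L$. Suppose that the integer $\nabla^r\pi(s)$ is non-zero for some $m\le s\le n-r$. Then $\nabla^rV_s$ is a constant plus $\sum\xi_tW_t$, where

$$|\xi|=2^r,\qquad\sum_t\xi_t=0,\qquad\Big|\sum_tt\xi_t\Big|=|\nabla^r\pi(s)|\ge1.$$

Lemma 4(i) applies with $k=\lceil r/\log_2M\rceil$. So the candidate passes (a) with conditional probability at most $2\tau_1M^{36}2^{36r}\le e^{-r}$. Summing over $\mathcal L$, we find that w.h.p. every member passing (a) has $\pi$ equal, on $\{m,\dots,n\}$, to a polynomial of degree less than $r$.

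Such a polynomial is affine; compare Cohen *et al.* (2017). Indeed, it is bounded by $n$ at the integers of $[m,n]$, so Markov's inequality bounds it by $2n$ on the whole interval. Its second derivative there is then at most $Cr^4/n<1$, so its integer second differences vanish. Injectivity and the range of $\pi$ force the slope to be $\pm1$. Let $\pi_0$ be this affine function, extended to $\{1,\dots,n\}$.

*Step 4: the effect of (b).* Suppose that $\pi=\pi_0$ on $\{m,\dots,n\}$ but not everywhere. Put $z_t=(-1)^{t-1}\binom{n-1}{t-1}$. Up to a $\mathcal G$-measurable constant,

$$\nabla^{n-1}V_1=\sum_{t=1}^nz_tW_{\pi_0(t)}+\sum_{t<m}z_t\{W_{\pi(t)}-W_{\pi_0(t)}\}.\tag{10}$$

The first sum is $\pm\nabla^{n-1}W_s$ for some $|s|\le m$. By (5), w.h.p. all these quantities are at most $\tau_2$ in modulus. This event does not depend on the candidate.

The numbers $z_t$, $t<m$, are distinct and non-zero. So the second sum in (10) is $\sum\xi_tW_t$ for a non-zero integer vector with at most $2m$ non-zero entries. By Lemma 4(i), its density is at most $M^{72m}$. The conditional probability that the above event occurs and the candidate passes (b) is therefore at most

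$$4\tau_2|\mathcal A|^JM^{72m}\le e^{-J}.$$

Sum over $\mathcal L$ again. W.h.p. every admissible candidate passing both tests has $\pi=\pi_0$ everywhere, so that $\pi$ is the identity or the reversal.

*Step 5: the direction of time.* By Lemma 5 there are $k$ and a bounded Borel function $\phi$ with $E\phi(X_1,\dots,X_k)>E\phi(X_k,\dots,X_1)$. Choose, by a fixed rule, an admissible arrangement passing both tests. Output either it or its reversal, whichever has the larger average of $\phi$ over consecutive $k$-tuples. By the ergodic theorem, the output is $(X_1,\dots,X_n)$ w.h.p. □

*Proof of Theorem 2.* (i) We use sequential decoding (Wozencraft 1957). Fix $k$ with $k(\alpha-1)>1$.

We claim that there is $w$ with the following property. If $\eta_0,\dots,\eta_{w-1}\in\mathcal A-\mathcal A$ and $\eta_0\ne0$, then at least $2k$ of the numbers $c_i=\sum_{j\le i}a_{i-j}\eta_j$, $0\le i<w$, are non-zero. Otherwise compactness gives a non-zero power series $\eta(z)$, with coefficients in $\mathcal A-\mathcal A$, such that $A\eta$ is a polynomial. In the unit disc,

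$$\operatorname{Re}A(z)=\int\operatorname{Re}(1-ze^{-s})^{-1}\mu(ds)\ge a_0/2.$$

So $\eta$ is bounded and its coefficients tend to zero, which makes it a polynomial. Then $A$ is a rational function in $H^2$, and $a_j$ decays exponentially. This is a contradiction.

Take $\mathcal V$ from Lemma 1 with $e^{-L}=h$. For each $v\in\mathcal V$, construct a sequence as follows. Given $e_1,\dots,e_{t-1}$, look for a continuation in $\mathcal A$ such that each value

$$v_s+\sum_{i=1}^sa_{s-i}e_i,\qquad t\le s\le\min(t+w-1,n),$$

is within $2h$ of the left endpoint of an occupied bin. Keep the first entry $e_t$ of one such continuation, or discard $v$ if there is none.

Consider a $v$ that approximates $(\underline X_{t,0})$ to within $h$. Until an error is made, the true continuation qualifies. If the first error is at $t\le n-w$, there are $\eta$ as above and indices $s_i\le n$ with

$$|X_{t+i}+c_i-X_{s_i}|\le4h,\qquad0\le i<w.$$

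The $c_i$ range over a fixed finite set, so $c_i\ne0$ implies $s_i\ne t+i$. The corresponding edges $t+i\to s_i$ form a loopless graph with out-degree at most one. Its cycles are disjoint and have at least two edges, so it contains a forest with $k$ edges.

By Lemma 3 and a union bound over $t$, $\eta$ and these edges, such an error has probability at most $Cn(nh)^k\to0$. For $t>n-w$, using only $i=0$ gives the total bound $Cnh\to0$.

(ii) By the ergodic theorem, for some $C_1$, w.h.p. $\sum_i(1+h|i|)\mathbf N_i\le C_1n$. For any $\theta>0$, the number of such histograms is at most

$$e^{\theta C_1n}\prod_{i\in\mathbb Z}\{1-e^{-\theta(1+h|i|)}\}^{-1}\le\exp(\theta C_1n+C_\theta/h).$$

Choose $\theta$ small and then $C_0$ large, so that this is at most $\exp\{nH(\varepsilon_0)/4\}$. The associated lists together contain at most $\exp\{3nH(\varepsilon_0)/4\}$ sequences. By the asymptotic equipartition property, a set of this size has probability tending to zero. □

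*Proof of Theorem 3.* Conditioning on $\mathcal F_{t-1}$ and using Fatou's lemma gives

$$H(\mathbf B)\ge-nE\log\nu[\varepsilon_0-h/a_0,\varepsilon_0+h/a_0]\ge\{\alpha D-o(1)\}n\log n.$$

The count $\mathbf N_i$ has mean $\lambda_i=nP(B_1=i)\le C$. Comparison with the geometric law bounds its entropy by $\lambda_i\log(1/\lambda_i)+C\lambda_i$. Since $X_0$ has finite variance, $H(B_1)\le\log(1/h)+C$. Thus $H(\mathbf N)\le(\alpha-1)n\log n+Cn$. As $H(\mathbf B\mid\mathbf N)=H(\mathbf B)-H(\mathbf N)\ge0$, this proves the lower bound in (2).

For the upper bound, write $1/A(z)=\sum b_jz^j$. The sequence $(a_j)$ is positive and log-convex by (1). For such sequences, the theorem of Kaluza (1928) states that $b_j\le0$ for $j\ge1$. Since $A>0$ on $[0,1)$, it follows that $\sum_{j\ge1}|b_j|\le b_0$. Inverting the filter gives

$$\underline X_{t,t-1}=\underline X_{t,0}-a_0\sum_{j=1}^{t-1}b_j(X_{t-j}-\underline X_{t-j,0}).\tag{11}$$

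Let $v$ be an approximating vector from Lemma 1 with $e^{-L}=h$, or a failure symbol if none exists. Its entropy is $O(\log^3n)$. Except on failure, (11) determines $\underline X_{t,t-1}$ to within $Ch$ from $v$ and $B_1,\dots,B_{t-1}$.

Fix $\eta>0$ and put $G=\{y:\nu[y-h,y+h]\ge h^{D+\eta}\}$. Then $\nu(G)\to1$. A packing argument covers $G$ by $h^{-D-\eta}$ intervals of length $4h$. So $v$ and the earlier bins determine a set of at most $Ch^{-D-\eta}$ bins which contains $B_t$ whenever $\varepsilon_t\in G$. We take this set to be empty on failure. Its bins lie in $\underline X_{t,t-1}+G'$, where $G'$ is a deterministic set of measure at most $Ch^{1-D-\eta}$.

For $s\ne t$, Lemma 3, applied conditionally on $\varepsilon_t$, shows that $X_s-\underline X_{t,t-1}=X_s-X_t+a_0\varepsilon_t$ has a uniformly bounded density. The expected number of occupied bins in the set is thus at most $1+Cnh^{1-D-\eta}$. There are at most $n$ occupied bins in all. By Jensen's inequality, uniformly in $t$,

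$$H(B_t\mid\mathbf N,v,B_1,\dots,B_{t-1})\le\log(2+Cnh^{1-D-\eta})+o(\log n).$$

Sum over $t$ and let $\eta\downarrow0$ to obtain (2).

Finally, w.h.p. there is no failure, $\max_{t\le n}|X_t|\le n$, and $\varepsilon_t\notin G$ for at most $\eta n$ indices $t\le n$. Then $\mathbf B$ belongs to a fixed set of size at most

$$e^{C\log^3n}\,2^n(Ch^{-D-\eta})^n(3n/h)^{\eta n}.$$

Let $\mathcal H_n$ consist of the histograms of its elements. An i.i.d. sample with density at most $C'$ has any given histogram with probability at most $n!(C'h)^n$. If $\alpha D<\alpha-1$ and $\eta$ is small, the product of these two bounds tends to zero. □

*Proof of Theorem 4.* By Hoeffding's inequality, $\omega=\int_x^{x+1}f\le Ce^{-cx^2}$. Taylor's formula and the equivalence of norms on polynomials give $s^{j+1}|f^{(j)}(x)|\le C(\omega+s^{j+2})$ for $0<s\le1$. Optimizing over $s$ yields $|f^{(j)}(x)|\le Ce^{-cx^2}$, with constants depending on $j$. In particular, $K_\infty$ is smooth and

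$$K_\infty^{(j)}(0)=(-1)^j\int K(x)f^{(j)}(x)\,dx.\tag{12}$$

(i) Let $N$ run through the sufficiently large powers of two, and put $L=\sqrt N$. Apply Lemma 1 and enumerate $\mathcal A^N$. This gives at most $\exp(CN\log N)$ vectors $x\in\mathbb R^N$, one of which is w.h.p. within $e^{-L}$ of $(X_1,\dots,X_N)$ in every coordinate. Let $\mathcal C_N$ consist of the corresponding sets

$$O=\bigcup_{t\le N}[x_t-e^{-L},x_t+e^{-L}].$$

Each has Lebesgue measure and $F$-measure at most $e^{-L/2}$.

For $0<\theta\le L/4$, we have $\log E\exp[\pm\theta\{\mathbf 1_O(X_0)-F(O)\}]\le\theta^2e^{-L/4}$. The exponential bound for a finite maximum gives

$$R_k(\mathcal C_N)\le C\theta^{-1}N\log N+k\theta e^{-L/4}.$$

Take $\theta=\min(L/4,e^{L/8}k^{-1/2})$, and use also $R_k(\mathcal C_N)\le k$. With $\Gamma_N=C\sqrt N\log N$, we obtain for all $k$

$$R_k(\mathcal C_N)\le\min(k,\Gamma_N)+2\sqrt k\le3k^\gamma\Gamma_N^{1-\gamma}.$$

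Define

$$\omega_N=\Gamma_N^{\gamma-1}(\log N)^{-2},\qquad\mathcal K=\bigcup_N\{\omega_N\mathbf 1_O:O\in\mathcal C_N\}.\tag{13}$$

The part of this class with $N\ge N_0$ has $R_k\le Ck^\gamma/\log N_0$, and the rest is finite. Hence $R_k(\mathcal K)=O(k^\gamma)$. For $\gamma=1/2$, the same bound gives asymptotic tightness by the finite-partition criterion (van der Vaart and Wellner 1996, Theorem 1.5.6). So the class is then Donsker.

Let $N/2<n\le N$. W.h.p. some $O\in\mathcal C_N$ contains all of $X_1,\dots,X_n$. By (12), the function $K=\omega_N\mathbf 1_O$ then has $S_n(K;p)=n\omega_N\{1+O_P(e^{-L/2})\}$. This proves (i).

(ii) Put $m=\lceil\sqrt n\log n\rceil$, $k=\lceil n/m\rceil$ and $\tau=M^{-38k}$. Let $Y_t=\underline X_{t,t-m}$ and $X_t^*=X_t+\tau Z_t$, and let $f_*$ be the density of $X_t^*-Y_t$. Its Fourier transform vanishes for $|\lambda|>1/\tau$, and $\log(1/\tau)=O(\sqrt n)=o(m)$. Therefore (3) gives

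$$\sup_x|f_*^{(j)}(x)|\le C,\qquad Ef_*^{(j)}(x-Y_0)=Ef^{(j)}(x-\tau Z_0)=f^{(j)}(x)+O(\tau),\qquad j\le p+1.\tag{14}$$

Let $I=[-\log n,\log n]$, $\bar K=K\mathbf 1_I$ and $G_K(y)=\int_IK(x)f_*(x-y)\,dx$. By (12) and the tail bounds preceding it, replacing $K$ by $\bar K$ changes the left-hand side of (4) by $o(1)$.

Apply Lemma 7 to a constant multiple of $f_*(x-\cdot)$, and integrate over $x\in I$. With (12) and (14), this gives

$$E\sup_K\Big|\sum_{t=1}^n\Big[G_K(Y_t)-\sum_{j=0}^p\bar K_\infty^{(j)}(0)U_{t,j}\Big]\Big|\le C\sqrt{nm}\log n.\tag{15}$$

It remains to bound the sum of $\bar K(X_t)-G_K(Y_t)$.

Split $\{1,\dots,n\}$ into its $m$ residue classes modulo $m$. For one such class $T$, put

$$\Phi(x,y)=\sup_K\Big|\sum_{t\in T}\{\bar K(x_t)-G_K(y_t)\}\Big|\le2k.$$

This function is Lipschitz in each $y_t$, with constant $C\log n$. Also, $X-W$ and $Y-W$ are $\mathcal G$-measurable. Using Lemma 4(ii) for the middle step, we obtain

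$$E\Phi(X,Y)\le E\Phi(X,Y-W)+1\le E\Phi(X^*,Y-W)+2\le E\Phi(X^*,Y)+3.\tag{16}$$

We next compare the conditional density $f_*(\cdot-Y_t)$ of $X_t^*$ with $f$. Put $\sigma=\|Y_0\|$. The assumption on $p$ gives $\sigma^{p+1}\le Cn^{-1/4}$. By Lindeberg's theorem, $Y_0/\sigma$ is asymptotically standard normal. A compactness argument then shows that every polynomial $Q$ of degree at most $p$ satisfies

$$|Q(y)|\le C(1+|y|/\sigma)^pE|Q(Y_0)|.$$

Take for $Q$ the Taylor polynomial of $f_*(x-\cdot)$ at zero. Since $f_*\ge0$, (14) gives $E|Q(Y_0)|\le f(x)+Cn^{-1/4}$. Hence, for an integer $\Lambda\le C(\log n)^{p+1}$,

$$f_*(x-y)\le\Lambda\{f(x)+n^{-1/4}\},\qquad|y|\le\sigma\log n.\tag{17}$$

Moreover, $P(|Y_0|>\sigma\log n)\le2\exp(-c\log^2n)$.

Using independent randomization, retain $X_t^*$ with probability

$$\mathbf 1_I(X_t^*)\min\{1,\Lambda f(X_t^*)/f_*(X_t^*-Y_t)\}.$$

Along $T$, the retained points satisfy the hypothesis of Lemma 6. The filtration is that generated by the innovations and the auxiliary variables up to the successive times in $T$. By (17), the discarded points in $I$ and their conditional intensities contribute at most $Ck\Lambda n^{-1/4}\log n\le C\Lambda n^{1/4}$ in expectation. Subadditivity and monotonicity of $R$ now give

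$$E\Phi(X^*,Y)\le C\Lambda\{R_{\lceil\sqrt n\rceil}(\mathcal K)+n^{1/4}\}.$$

Sum over the $m$ residue classes and use (15) and (16). This proves (4). □

*Proof of Proposition 1.* We average over the parameters, as in the transversality method for Bernoulli convolutions (Peres and Solomyak 1996). Let $\varpi=P(\varepsilon_0=\varepsilon_1)<1$, and choose $y_0\in(0,1)$ with $y_0^{2p+6}\ge\varpi$.

The power series with coefficients in $\mathcal A-\mathcal A$ and non-zero constant term form a compact family. By Jensen's formula there is $q$ such that each has fewer than $q$ zeros in $[y_0,\sqrt{y_0}]$. Choose distinct $y_1,\dots,y_q$ in this interval. By compactness, a series $\eta$ with coefficients in $\mathcal A-\mathcal A$, whose first non-zero coefficient has index $j$, satisfies $\max_i|\eta(y_i)|\ge cy_0^j$.

Let $J=\lfloor\kappa\log(2+|\lambda|)\rfloor$ and $\eta(y)=\sum_{j\le J}(\varepsilon_j-\varepsilon_j')y^j$, where $(\varepsilon_j')$ is an independent copy of the innovations. Give $\theta$ the standard normal distribution. For $|\lambda|\ge1$ and $\kappa$ large,

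$$\begin{aligned}E_\theta\prod_{j\le J}\Big|\varphi\Big\{\lambda\Big(a_j+\sum_i\theta_iy_i^j\Big)\Big\}\Big|^2&\le E\exp\Big\{-\frac{\lambda^2}2\sum_i\eta(y_i)^2\Big\}\\&\le\varpi^{J+1}+\sum_{j\ge0}\varpi^j\exp(-c\lambda^2y_0^{2j})\le C|\lambda|^{-2p-5}.\end{aligned}$$

By the Cauchy–Schwarz inequality and Fubini's theorem, the integral in (3) has finite expectation over $\theta$. □

*Proof of Corollary 1.* Suppose that $j(2\beta-1)<1/2$. Then $p\ge j$, and for a Donsker class the right-hand side of (4) is $o(\sigma_{n,j})$. For $j<i\le p$,

$$\Big\|\sum_{t=1}^nU_{t,i}\Big\|^2\le Cn\sum_{k=0}^n(EX_0X_k)^i=o(\sigma_{n,j}^2).$$

The coefficients $K_\infty^{(i)}(0)$ are uniformly bounded by (12), so the principle holds. If $j(2\beta-1)>1/2$, then $\sigma_{n,j}=o(n^{3/4}/\log^3n)$, and Theorem 4(i) applies. □

*Proof of Theorem 5.* By the definition of $\hat K_n$ and (12),

$$n\mathcal E_n\le1+2\sup_K|S_n(K;1)|+C\Big|\sum_{t=1}^nX_t\Big|.$$

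Since $\sigma_{n,1}=o(n^{3/4})$, the upper bound follows from (4).

For the lower bound, take $\gamma=1/2$ in (13). Use the class consisting of $0$ and the functions $\omega_N(1/2-\mathbf 1_O)$, $O\in\mathcal C_N$. It is Donsker, since changing signs and adding constants does not affect that property. A function with weight $\omega_N$ has risk at least $\omega_N/4$, so the minimal risk is zero.

Let $N/2<n\le N$. W.h.p. $\inf_KS_n(K)\le-n\omega_N/2$. Then $\hat K_n$ must have weight at least $\omega_N/2$. Hence $\mathcal E_n\ge\omega_N/8\ge n^{-1/4}/\log^3n$. □
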